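# Kraft's Inequality and the Design of Sparse Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many outputs of a predictor a multiclass loss must read to score one example. We prove that a convex calibrated loss reading at most $s_y$ outputs on class $y$ exists if and only if $\sum_y 2^{-s_y}\le 1$. Hence hierarchical softmax on a Huffman tree has exactly the least cost among all convex calibrated losses. If the loss may be drawn at random and may have a small expected error, the optimal cost falls, asymptotically, from the label entropy in bits to the label entropy in nats. We also show how to realise any smooth separable strictly proper loss by a convex loss with the same Bayes risk, at one read more than the Huffman cost.

## 1. Introduction

A *proper composite loss* pairs a proper loss, which fixes the statistical problem, with a link, which fixes the numerical one. Reid, Williamson & Sun (2012) characterised the links that make such a loss convex. They proposed designing losses by varying the link while holding the Bayes risk fixed.

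When the number $n$ of classes is large, the link has a very large effect on the cost of a single example. Softmax and hierarchical softmax both give convex versions of log loss, yet the first reads about $n$ outputs per example and the second about $\log_2 n$. In this paper we determine how far this saving can be taken, over all links, all strictly proper losses and all convex calibrated surrogates.

### 1.1. Previous Work

Calibration is the pointwise condition under which minimising a surrogate risk yields the Bayes classifier (Tewari & Bartlett, 2007). Ramaswamy & Agarwal (2016) showed that a convex calibrated loss needs $n-1$ outputs *in total*. That count is compatible with each class reading only two of them. Indeed, local scoring rules (Dawid et al., 2012) identify every fully supported distribution from a bounded number of values per class.

Hierarchical softmax is due to Morin & Bengio (2005), and Mikolov et al. (2013) used it with Huffman trees. Its optimality has been studied *within the class of label trees*. Wydmuch et al. (2018) showed that Huffman trees are the cheapest binary trees, and Busa-Fekete et al. (2019) proved entropy lower bounds for trees of arbitrary degree.

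Choromanska & Langford (2015) observed that writing down a correct label takes time proportional to the label entropy. This does not bound the number of real-valued outputs a loss must read, since one real number can name any class. For example, the nonconvex loss $\ell_y(v)=\mathbb 1[v\ne y]$ is calibrated and has a single output. We know of no earlier lower bound on reads that grows with $n$ and covers all convex calibrated losses.

Our proofs borrow several ideas. Proposition 1 localises the bound of Ramaswamy & Agarwal. Shrinking a hypergraph to a forest in order to two-colour it goes back to Lovász (1970). Our main inequality resembles Hansel's (1964) lemma on bipartite coverings, but has a different hypothesis. Averaging over scales is familiar from superconcentrator bounds (Radhakrishnan & Ta-Shma, 2000). Our random construction adapts the degree distribution and peeling argument of LT codes (Luby, 2002; see also Darling & Norris, 2005; Yang et al., 2024).

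### 1.2. Key Contribution and Significance

The main result (Theorem 5) is that the read counts of convex calibrated losses obey exactly the same constraint as the lengths of binary prefix codes. It assumes no smoothness, symmetry or tree structure, and it allows any number of outputs and any prediction rule. Every such loss is therefore matched or beaten, on all classes simultaneously, by a hierarchical softmax. The same holds for proper composite losses with a continuous link, even nonconvex ones.

Two further results complete the picture. The choice of proper loss is almost free: smooth separable Bayes risks can all be attained within one read of the optimum (Theorem 9). And tolerating a small error does not change the leading term of the cost, whereas tolerating it *and* randomising the loss multiplies the leading term by exactly $\ln 2$ (Theorem 11).

## 2. Formal Setup

Let $n\ge2$, let $[n]=\{1,\dots,n\}$ be the set of classes, and let $\Delta^n$ be the set of distributions on $[n]$. For $\pi\in\Delta^n$, the entropy is $H(\pi)$ in nats and $H_2(\pi)=H(\pi)/\ln2$ in bits. We write $t_+=\max\{t,0\}$.

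### 2.1. Losses

A *loss* with $d$ outputs is a map $\ell\colon\mathbb R^d\to[0,\infty]^n$ whose components are all finite at some common point. With $0\cdot\infty=0$, its conditional risk and Bayes risk are
$$L(p,v)=\sum_y p_y\ell_y(v),\qquad \underline L(p)=\inf_v L(p,v).$$
A sequence $(v_j)$ is *minimising for $p$* if $L(p,v_j)\to\underline L(p)$. We use three properties.

- The loss is *convex* if every $\ell_y$ is convex.
- It is *calibrated* if there is a rule $\mathrm{pred}\colon\mathbb R^d\to[n]$ such that, for every $p\in\Delta^n$ and every sequence minimising for $p$, eventually $\mathrm{pred}(v_j)\in\arg\max_y p_y$.
- It is *proper composite* if there is a link $\psi\colon\Delta^n\to\mathbb R^d$, continuous on the relative interior of each face, such that $\psi(p)$ minimises $L(p,\cdot)$ and $\lambda=\ell\circ\psi$ is strictly proper. The latter means $p\cdot\lambda(p)<p\cdot\lambda(q)$ whenever $q\neq p$.

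These definitions include the boundary of the simplex. For a finite-valued loss, $\underline L$ is continuous on $\Delta^n$, so a classification regret bound that is uniform over the interior already implies calibration.

Class $y$ *reads* output $c$ if changing $v_c$ alone can change $\ell_y(v)$. Let $S_y$ be the set of outputs it reads, and let $s_y=|S_y|$. For label frequencies $\pi$, the *cost* of $\ell$ is $\sum_y\pi_ys_y$. With a linear model, this is the average number of inner products, and of weight vectors updated, in a stochastic gradient step.

Constraints on $v$ are expressed by the value $\infty$, so a constraint such as normalisation is paid for by the classes that enforce it. Reading outputs adaptively does not help a finite convex loss. If some evaluation skips output $c$, then $\ell_y$ is constant on one line in direction $c$, hence on all such lines (Rockafellar, 1970, §8).

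A *tree* will mean a rooted binary tree with leaf set $[n]$ in which each internal node $\nu$ has two children $\nu^+,\nu^-$. The depth of leaf $y$ is $\mathrm{dep}(y)$.

*Hierarchical softmax* has one output $v_\nu\in[0,1]$ per internal node, interpreted as the probability of moving to $\nu^+$. Let $q_y(v)$ be the probability of reaching $y$ after clipping $v$ to $[0,1]^{n-1}$. Set $\ell_y(v)=-\ln q_y(v)$ if the outputs on the path to $y$ lie in $[0,1]$, and $\ell_y(v)=\infty$ otherwise. This loss is convex and proper composite, with $s_y=\mathrm{dep}(y)$. Its excess risk, when finite, is $\mathrm{KL}(p\,\|\,q(v))$. Thus $q(v_j)\to p$ along minimising sequences, and the loss is calibrated. The usual logit parametrisation has the same read counts.

### 2.2. Convexity, Forests and Codes

We use the following standard results.

*Helly's theorem.* If every $k+1$ members of a finite family of at least $k+1$ convex sets in $\mathbb R^k$ intersect, then all of them do.

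*The convex alternative* (Rockafellar, 1970, Theorem 21.1). For finitely many finite convex functions on a convex set, either they are all negative at some point, or some convex combination of them is nonnegative everywhere.

*Invariance of domain.* A nonempty open subset of $\mathbb R^{j}$ has no continuous injection into $\mathbb R^k$ when $k<j$.

*Rado's theorem* in defect form, for graphic matroids (Oxley, 2011, §11.2). Let $(E_c)_{c\in I}$ be a finite family of edge sets on $m$ vertices. For $J\subseteq I$, let $\mathrm{comp}(J)$ be the number of components of the graph with edge set $\bigcup_{c\in J}E_c$. The largest forest whose edges are chosen from distinct members of the family has size
$$\min_{J\subseteq I}\ \big(m-\mathrm{comp}(J)+|I\setminus J|\big).\tag{1}$$

*Prefix codes* (Cover & Thomas, 2006, Chapter 5). For nonnegative integers $r_y$, a tree with $\mathrm{dep}(y)\le r_y$ for all $y$ exists if and only if $\sum_y2^{-r_y}\le1$. A Huffman tree minimises $\sum_y\pi_y\mathrm{dep}(y)$, and the minimum lies in $[H_2(\pi),H_2(\pi)+1]$.

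## 3. Shared Outputs

We first show that every set of classes must share many outputs. Fix a nonempty $A\subseteq[n]$ and put $m=|A|$. Call an output *shared* if at least two classes in $A$ read it, and let $k=k(A)$ be the number of shared outputs. For $y\in A$ and $u\in\mathbb R^k$, define
$$h_y(u)=\inf\{\ell_y(v):\text{the shared outputs of $v$ equal }u\}.$$
Let $D\neq\emptyset$ be the set on which all $h_y$ are finite. If $\ell$ is convex, so are $D$ and the $h_y$.

Each remaining output is read by at most one class of $A$, so these outputs can be optimised class by class. Thus for every $\eta>0$, each $u\in D$ has an *$\eta$-lift*. This is a vector $v$ with shared part $u$, vanishing on the outputs that no class of $A$ reads, such that $\ell_y(v)\le h_y(u)+\eta$ for all $y\in A$. It follows that the concave function
$$F(w)=\inf_{u\in D}w\cdot h(u),\qquad w\in\mathbb R_+^A,$$
equals $\underline L$ on distributions whose support is exactly $A$.

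### 3.1. Exact Estimation

Suppose $\ell$ is proper composite. For $p$ with support $A$, let $u(p)$ be the shared part of $\psi(p)$. Optimality gives $\lambda_y(p)=h_y(u(p))$ for all $y\in A$. By strict properness, $p\mapsto u(p)$ is injective. It is also continuous, so $k\ge m-1$ by invariance of domain.

Now suppose $\ell$ is convex and calibrated, and assume for contradiction that $k+1<m$. Let $\bar p$ be uniform on $A$, and let $\Sigma$ be the set of distributions on $A$ with at most $k+1$ atoms. Since $F$ is upper semicontinuous and bounded on $\Sigma$, the set
$$\Gamma=\operatorname{conv}\{(p,t):p\in\Sigma,\ 0\le t\le F(p)\}$$
is compact. It contains $(\bar p,0)$, and we claim that it contains $(\bar p,F(\bar p))$.

If not, strict separation gives $z\in\mathbb R^A$ with $z\cdot p>F(p)$ on $\Sigma$ and $z\cdot\bar p<F(\bar p)$. By the first inequality and the convex alternative, any $k+1$ of the sets $\{u\in D:h_y(u)<z_y\}$ intersect. By Helly's theorem they all do. This gives $F(\bar p)<z\cdot\bar p$, contrary to the second inequality.

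So $\bar p=\sum_i\beta_ip^i$ is a convex combination with $\beta_i>0$, $p^i\in\Sigma$ and $F(\bar p)\le\sum_i\beta_iF(p^i)$. Choose $u_j\in D$ with $\bar p\cdot h(u_j)\to F(\bar p)$. Since $p^i\cdot h(u_j)\ge F(p^i)$, this forces $p^i\cdot h(u_j)\to F(p^i)$ for every $i$. By concavity of $F$, a sequence of $(1/j)$-lifts $v_j$ of $u_j$ is then minimising for each distribution $(\bar p+p^i)/2$.

Pass to a subsequence on which $\mathrm{pred}(v_j)$ is a fixed class $y$. Calibration makes $y$ a most likely class of every $p^i$. Hence $p^i_y\ge1/(k+1)>1/m$ for all $i$, which contradicts $\bar p_y\le1/m$. We have proved the following.

**Proposition 1** *If $\ell$ is convex and calibrated, or if it is proper composite, then $k(A)\ge|A|-1$ for every nonempty $A\subseteq[n]$.*

### 3.2. Approximate Estimation

This subsection is not needed for Theorem 5. It extends Proposition 1 to losses that are drawn at random, as in hashing schemes, and that only estimate $p$ approximately.

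**Definition 2** *A* design *is a convex loss together with a decoder $q\colon\mathbb R^d\to\Delta^n$. Let $V_p$ be the set of vectors that vanish on all outputs read by no class in the support of $p$. Put*
$$\mathrm{err}_\eta(p)=\sup\{\|q(v)-p\|_1: v\in V_p,\ L(p,v)<\underline L(p)+\eta\}$$
*and $\mathrm{err}(p)=\lim_{\eta\downarrow0}\mathrm{err}_\eta(p)$. A* random design *is a distribution over countably many designs. It is* $\varepsilon$-accurate *if $\mathbb E\,\mathrm{err}(p)\le\varepsilon$ for every $p\in\Delta^n$. Its cost is $\sum_y\pi_y\mathbb Es_y$.*

The restriction to $V_p$ models a gradient method started at zero, which never moves an unread output. It makes accuracy easier to achieve, so our lower bounds also hold without it. On the relative interior of a face, $\mathrm{err}_\eta$ is lower semicontinuous and hence measurable.

Fix one design and a set $A$ with $r:=m-1-k\ge1$. Draw $w\in W=[1,2]^A$ with density
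$$\rho(w)\propto\prod_{y\in A}(w_y-1)^3(2-w_y)^3,$$
and let $p(w)=w/\|w\|_1$. We will show that
$$\mathbb E_w\,\mathrm{err}(p(w))\ge\frac{r^2}{86m^2}.\tag{2}$$
The idea is to apply the van Trees argument (Gill & Levit, 1995) along the directions in which the minimiser does not change. Passing to the affine hull of $D$ can only decrease $k$, so we assume that $D$ has interior. If $k=0$, then $u$ below is constant and the smoothing step is omitted.

*Smoothing.* Fix $\eta>0$. By compactness of $W$, there is a finite set $U\subset\operatorname{int}D$ such that $\min_{u\in U}w\cdot h(u)<F(w)+\eta$ for all $w\in W$. Choose a polytope $Q\subset\operatorname{int}D$ with $U\subset\operatorname{int}Q$, and let $B\ge0$ be a logarithmic barrier for $Q$. Let $\tilde h_y$ be $\tau B$ plus a smooth convex mollification of $h_y$ that is within $\tau$ of $h_y$ on $Q$. Its Hessian $K_y(u)$ is positive definite.

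Independently of $w$, draw $\theta$ uniformly from the ball of radius $\tau$ in $\mathbb R^k$, and call its density $\varphi$. Let $u$ minimise $w\cdot\tilde h(u)-\theta\cdot u$ over $\operatorname{int}Q$. Comparison with the points of $U$ shows that, for small $\tau$, we always have $w\cdot h(u)<F(w)+2\eta$.

Let $\hat p(u)$ be the decoder's value on a fixed $\eta$-lift of $u$. Then
$$\|\hat p(u)-p(w)\|_1\le e(w):=\mathrm{err}_{3\eta}(p(w)).\tag{3}$$

Let $G(u)$ be the matrix with columns $\nabla\tilde h_y(u)$, and let $K=\sum_yw_yK_y(u)$. The optimality condition is $\theta=G(u)w$. For fixed $w$, this is a diffeomorphism from $\operatorname{int}Q$ onto $\mathbb R^k$ with Jacobian matrix $K$. So $(w,u)$ has density
$$\sigma(w,u)=\rho(w)\,\varphi(G(u)w)\,\det K.$$

*Integration by parts.* Fix $u$, and choose an $r$-dimensional subspace $N$ of $\{x:G(u)x=0,\ \sum_yx_y=0\}$. Let $\hat w$ be $\|w\|_1\hat p(u)$ clipped to $W$. Both $\hat w$ and $\varphi(G(u)w)$ are constant on each coset of $N$. On each coset, $\sigma$ is twice continuously differentiable with compact support. Integrating by parts along the cosets gives
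$$r\int\sigma\,dw=-\int(w-\hat w)\cdot\nabla_N\ln\sigma\ \sigma\,dw,$$
$$\int\|\nabla_N\ln\sigma\|_2^2\ \sigma\,dw=-\int\operatorname{tr}(\nabla^2_N\ln\sigma)\ \sigma\,dw,$$
where the subscript denotes differentiation along $N$.

Both $\ln\rho$ and $\ln\det K$ are concave in $w$, so the traces of their negative Hessians on $N$ are at most the full traces. Since $0\preccurlyeq K_y\preccurlyeq K$ and $\sum_yK_y\preccurlyeq K$,
$$-\operatorname{tr}\nabla_w^2\ln\det K=\sum_y\operatorname{tr}\big((K^{-1}K_y)^2\big)\le\sum_y\operatorname{tr}(K^{-1}K_y)\le k.$$
The corresponding trace for $\ln\rho$ is
$$I(w)=\sum_y\big(3(w_y-1)^{-2}+3(2-w_y)^{-2}\big),\qquad \mathbb E\,I(w)=42m.$$

Where $\sigma>0$, (3) gives $\|w-\hat w\|_2^2\le\|w-\hat w\|_1\le2m\,e(w)$. Using $ab\le\gamma a^2/2+b^2/(2\gamma)$, we obtain for every $\gamma>0$
$$r\int\sigma\,dw\le\int\Big(\gamma m\,e(w)+\frac{I(w)+k}{2\gamma}\Big)\sigma\,dw.$$
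Integrating over $u$ gives $r\le\gamma m\,\mathbb Ee+43m/(2\gamma)$. Taking $\gamma=43m/r$ and letting $\eta\downarrow0$ proves (2).

Average (2) over an $\varepsilon$-accurate random design. By Jensen's inequality, for $m\ge2$,
$$\mathbb E\,(m-1-k(A))_+\le m\sqrt{86\varepsilon}\le19\sqrt\varepsilon\,(m-1).$$
This yields the robust form of Proposition 1.

**Proposition 3** *Every $\varepsilon$-accurate random design satisfies $\mathbb E\,k(A)\ge(1-19\sqrt\varepsilon)(|A|-1)$ for every nonempty $A\subseteq[n]$.*

## 4. Sparsity

We now turn the sharing condition into a bound on reads. The argument is purely combinatorial. It cannot proceed by deleting the root of a tree, because there may be no root. For example, the sets $\{a,b\},\{a,b\},\{b,c\},\{c,a\}$ satisfy $k(A)\ge|A|-1$ and have $\sum_y2^{-s_y}=1$, yet no output is common to all four.

Let $S_1,\dots,S_n$ be finite sets, let $0<\alpha\le1$, and assume
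$$k(A)\ge\alpha(|A|-1)\quad\text{for all nonempty }A\subseteq[n].\tag{4}$$

The key step is to split any set $A$ of $m\ge2$ classes into two parts that have many outputs *in common*. For each output $c$, let $E_c$ consist of all pairs of classes in $A$ that both read $c$. Given a set $J$ of outputs, choose one class from each component of the graph on $A$ with edges $\bigcup_{c\in J}E_c$. An output read by two of the chosen classes cannot lie in $J$. Applying (4) to the chosen classes therefore gives
$$|I\setminus J|\ge\alpha(\mathrm{comp}(J)-1),$$
where $I$ is the set of all outputs. So the minimum in (1) is at least $\alpha(m-1)$.

By Rado's theorem, there is a forest on $A$ with at least $\alpha(m-1)$ edges, each belonging to a different output. Properly two-colour this forest, with nonempty colour classes $A_0$ and $A_1$. Writing $S(A)=\bigcup_{y\in A}S_y$, we obtain
$$|S(A_0)\cap S(A_1)|\ge\alpha(m-1).\tag{5}$$

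Now let $R(A)=\sum_{y\in A}s_y-|S(A)|$. We claim that
$$R(A)\ge\alpha(m\log_2m-m+1).$$
Both sides vanish for $m=1$. For $m\ge2$, put $m_i=|A_i|$. By induction, (5) and the convexity of $x\log_2x$,
$$\begin{aligned}
R(A)&=R(A_0)+R(A_1)+|S(A_0)\cap S(A_1)|\\
&\ge\alpha\,(m_0\log_2m_0+m_1\log_2m_1+1)\\
&\ge\alpha\,(m\log_2m-m+1).
\end{aligned}$$
Adding $|S(A)|\ge k(A)\ge\alpha(m-1)$ gives the next proposition.

**Proposition 4** *Under (4), $\sum_{y\in A}s_y\ge\alpha|A|\log_2|A|$ for every nonempty $A\subseteq[n]$.*

When $\alpha=1$, padding strengthens this average bound. Let $s^*=\max_ys_y$. Replace each class $y$ by the $2^{s^*-s_y}$ leaves of its own complete binary tree of depth $s^*-s_y$. Each new class reads $S_y$, together with one fresh output for each internal node on its path. There are now
$$n^*=2^{s^*}\sum_y2^{-s_y}$$
classes, and each reads exactly $s^*$ outputs.

The padded family still satisfies (4) with $\alpha=1$. To see this, consider a set of new classes containing $m_y\ge1$ leaves from the tree of $y$ for each $y\in A$, and no others. It shares at least $|A|-1$ old outputs. The paths to its $m_y$ leaves in the tree of $y$ branch at $m_y-1$ nodes, and each of these gives a shared fresh output. The total is at least $\sum_{y\in A}m_y-1$, as required.

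Proposition 4 now gives $s^*\ge\log_2n^*$, that is,
$$\sum_y2^{-s_y}\le1.$$
By Proposition 1, this applies to every convex calibrated loss and every proper composite loss. Conversely, any integers satisfying this inequality bound the depths of some tree, and hierarchical softmax on that tree has all three properties of §2.1. This proves our main result.

**Theorem 5** *For nonnegative integers $r_1,\dots,r_n$, the following are equivalent.*

1. *Some convex calibrated loss has $s_y\le r_y$ for all $y$.*
2. *Some proper composite loss, not necessarily convex, has $s_y\le r_y$ for all $y$.*
3. *Some hierarchical softmax has $s_y\le r_y$ for all $y$.*
4. $\sum_y2^{-r_y}\le1$.

We draw out the consequences first for deterministic losses and then for randomised ones.

### 4.1. Implications for Deterministic Losses

Since Theorem 5 compares losses class by class, it settles both the average cost and the worst-case cost.

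**Corollary 6** *For every $\pi$, hierarchical softmax on a Huffman tree has the least cost among all convex calibrated losses and among all proper composite losses. In both families, the least possible value of $\max_ys_y$ is $\lceil\log_2n\rceil$.*

The conclusion is stable under small errors. By Proposition 3, a deterministic $\varepsilon$-accurate design satisfies (4) with $\alpha=1-19\sqrt\varepsilon$. Label the classes so that $s_1\le\dots\le s_n$. Applying Proposition 4 to the first $y$ classes gives $s_y\ge\alpha\log_2y$. For $0<\delta<1$, let $Z_\delta=\sum_{j\ge1}j^{-1/(1-\delta)}<\infty$. Gibbs' inequality gives
$$H_2(\pi)\le\log_2Z_\delta+\frac1{1-\delta}\sum_y\pi_y\log_2y,$$
and the two bounds combine as follows.

**Corollary 7** *For $\varepsilon<1/361$, every deterministic $\varepsilon$-accurate design has cost at least $(1-19\sqrt\varepsilon)(1-\delta)\big(H_2(\pi)-\log_2Z_\delta\big)$.*

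### 4.2. Implications for Randomised Losses

The proof of (5) chooses sets of classes after seeing the loss, so it does not apply to a random design. Instead we test the design on random sets of all sizes. Let $A_t$ contain each class $y$ independently with probability $1-e^{-t\pi_y}$.

Suppose the classes that read output $c$ have total frequency $\mu_c$. The probability that $A_t$ contains two of them is at most the probability that a Poisson variable with mean $t\mu_c$ is at least two. Moreover,
$$\int_0^\infty\frac{1-e^{-t\mu_c}-t\mu_ce^{-t\mu_c}}{t^2}\,dt=\Big[-\frac{1-e^{-t\mu_c}}t\Big]_0^\infty=\mu_c.$$
Summing over outputs shows that, for every fixed loss,
$$\int_0^\infty\mathbb E\,k(A_t)\,\frac{dt}{t^2}\le\sum_y\pi_ys_y.\tag{6}$$

On the other hand,
$$\mathbb E(|A_t|-1)_+=\sum_y\big[(1-e^{-t\pi_y})-\pi_y(1-e^{-t})\big].$$
Integration by parts and Frullani's integral give
$$\int_0^\infty\mathbb E(|A_t|-1)_+\frac{dt}{t^2}=\sum_{y:\pi_y>0}\pi_y\int_0^\infty\frac{e^{-t\pi_y}-e^{-t}}t\,dt=H(\pi).\tag{7}$$
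Averaging (6) over the design and using Proposition 3 and (7) proves the following.

**Proposition 8** *Every $\varepsilon$-accurate random design has cost at least $(1-19\sqrt\varepsilon)H(\pi)$.*

This also limits sampled convex losses such as negative sampling. Suppose one draw reads $s$ outputs on average, and each class averages $b$ draws. The result is a random design of cost at most $bs$, so $\varepsilon$-accuracy requires $bs\ge(1-19\sqrt\varepsilon)\ln n$. The bound concerns this total work; it does not bound $s$ alone.

## 5. Designing Losses

We now give two constructions. The first attains the deterministic bound, up to one read, with a prescribed Bayes risk. The second attains the randomised bound asymptotically.

### 5.1. Sparse Links for a Prescribed Bayes Risk

The chain rule behind hierarchical softmax is special to log loss. For other losses we pass a *budget* down the tree. Use outputs $v_0$ and $v_\nu$, one for each internal node $\nu$, and define
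$$t_{\mathrm{root}}=v_0,\qquad t_{\nu^\pm}=\min\{t_\nu,\ t_\nu/2\pm v_\nu\}.$$
By induction, each leaf value $t_y$ is concave in $v$, is at most $v_0$, and depends on at most $\mathrm{dep}(y)+1$ outputs. The positive parts of the two children's values sum to $(t_\nu)_+$, so
$$\sum_y(t_y)_+=(v_0)_+.\tag{8}$$
Every $b\in\mathbb R^n_+$ occurs as the vector of leaf values. Take $v_0=\sum_yb_y$ and $v_\nu=(b(\nu^+)-b(\nu^-))/2$, where $b(\nu)$ is the sum of $b$ over the leaves below $\nu$.

Let each $f_y\colon[0,1]\to\mathbb R$ be continuous, strictly concave and differentiable on $(0,1]$, with $f_y(0)=0\le f_y(1)$. Let $b_y(x)=f_y(x)-xf_y'(x)$, with $b_y(0)=0$, be the intercept of the tangent at $x$. It is continuous and strictly increasing. The *separable* proper loss with Bayes risk $\sum_yf_y(p_y)$ is (Savage, 1971)
$$\lambda_y(q)=f_y'(q_y)+\sum_jb_j(q_j),\tag{9}$$
where $f_y'(0)$ may be $\infty$. This family includes the log, square and Tsallis losses, and it allows different classes to be treated differently.

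**Theorem 9** *For every loss $\lambda$ of the form (9) and every tree, the loss*
$$\ell_y(v)=v_0+a_y(t_y(v)),\qquad a_y(t)=\sup_{0<x\le1}\frac{f_y(x)-t}x,$$
*is convex, calibrated and proper composite. It has the same Bayes risk as $\lambda$, satisfies $\ell\circ\psi=\lambda$ for a continuous link $\psi$, and has $s_y\le\mathrm{dep}(y)+1$.*

To see this, note that $a_y$ is closed, convex and nonincreasing, and is infinite for $t<0$. Hence $\ell_y$ is convex. Taking $x=1$ shows that it is nonnegative. The tangent inequality gives $a_y(b_y(x))=f_y'(x)$. So if $\psi(q)$ is the vector constructed above with leaf values $b_y(q_y)$, then $\ell(\psi(q))=\lambda(q)$.

Now let $p$ have support $A$, and suppose $L(p,v)<\infty$. Then $t_y\ge0$ on $A$ and $v_0\ge0$. By (8),
$$L(p,v)-\sum_yf_y(p_y)=\sum_{y\notin A}(t_y)_++\sum_{y\in A}\big[p_ya_y(t_y)+t_y-f_y(p_y)\big].$$
Every term is nonnegative, and all vanish at $\psi(p)$. Hence the Bayes risks agree.

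The bracket is a closed convex function of $t_y$. It vanishes exactly when a line with intercept $t_y$ supports $f_y$ at $p_y$. This means $t_y=b_y(p_y)$ if $p_y<1$, and $t_y\ge b_y(1)$ if $p_y=1$.

Clip $t_y$ to $[0,b_y(1)]$ and apply $b_y^{-1}$. The result therefore converges to $p_y$ along every sequence minimising for $p$, which gives calibration. The same decoder returns $q$ at $\psi(q)$, which gives strict properness and completes the proof.

For square loss, for instance, $\ell_y=v_0+1-2\sqrt{t_y}$ whenever $0\le t_y\le1$.

The budget also gives a hinge loss whose *predictions* are as cheap as its gradients. Fix $v_0=1$ and put $\ell_y=1-t_y$. By (8), $q_y=(t_y)_+$ is a distribution, and every distribution occurs as the vector of leaf values. Hence $\underline L(p)=1-\max_jp_j$, and
$$L(p,v)-\underline L(p)\ge\sum_yq_y\big(\max_jp_j-p_y\big).$$
One can sample from $q$ by moving from $\nu$ to $\nu^\pm$ with probability $(t_{\nu^\pm})_+/t_\nu$. Following the sign of $v_\nu$ instead keeps at least half the budget at each step, and so reaches a leaf with $q_y\ge2^{-\mathrm{dep}(y)}$. We have shown the following.

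**Proposition 10** *For every tree, $\ell_y=1-t_y$ is a finite, convex, piecewise linear loss with $s_y\le\mathrm{dep}(y)$ and the Bayes risk of 0–1 loss. It is calibrated under greedy descent of the tree. Under random descent, the 0–1 regret is at most the surrogate regret.*

Greedy descent is not calibrated for hierarchical softmax in general. The filter tree (Beygelzimer et al., 2009) repairs this by making each node's training problem depend on the classifiers below it. Proposition 10 does so with a single convex objective.

### 5.2. Random Buckets

Fix $\varepsilon,\delta\in(0,1)$ and put $\kappa=1+\delta/2$. Each output $c$ will have a *bucket* $T_c$ of classes and a target $a_{yc}$ for each $y\in T_c$. The loss is
$$\ell_y(v)=\sum_{c:\,y\in T_c}(v_c-a_{yc})^2.$$
Label the classes so that $\pi_1\ge\dots\ge\pi_n$, and place class $y$ in group $g=\lfloor\ln y\rfloor\le\ln(1/\pi_y)$. Group $g$ has $N\le e^{g+1}$ classes. With integers $M$ and $\Lambda$ chosen below, we use four kinds of bucket.

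1. Each class has its own *flag*, a singleton bucket with target 1.
2. The groups are the leaves of a binary tree in which group $g$ has depth at most $2\lfloor\log_2(g+1)\rfloor+1$. These numbers satisfy Kraft's inequality. Each internal node is a bucket, with target 1 below one child and 0 below the other.
3. Each subset $T$ of a group with $|T|\ge2$ is used as a bucket an independent Poisson number of times, with mean
$$\kappa\int_0^1\theta^{|T|-2}(1-\theta)^{N-|T|}\,d\theta.\tag{10}$$
4. Each whole group is used as a bucket $2M$ more times.

Targets of kinds 3 and 4 are independent and uniform on $\{1,\dots,\Lambda\}$.

*Cost.* The expected number of buckets of kind 3 that contain a given class is
$$\kappa\int_0^1\frac{1-(1-\theta)^{N-1}}\theta\,d\theta\le\kappa(1+\ln N).$$
Hence
$$\mathbb Es_y\le\kappa(g+2)+2\log_2(g+1)+2M+2\le(1+\delta)\ln(1/\pi_y)+C,\tag{11}$$
where $C$ depends only on $\delta$ and $M$.

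*Decoder.* Among the distributions $x$ supported on the classes with nonzero flag, return one that minimises $\|\sum_yx_y\nabla\ell_y(v)\|_2$. If all flags are zero, return anything.

Fix $p$. Every minimising sequence in $V_p$ converges to the vector $v^*$ whose entry on each read output is the $p$-weighted mean of its targets. The flags eventually identify the support of $p$. So every limit point $x$ of the decoder is supported there and satisfies, as $p$ does,
$$\sum_{y\in T_c}x_y(a_{yc}-v_c^*)=0\quad\text{for all }c.\tag{12}$$
The equations of kind 2 force $x$ and $p$ to give each group the same mass.

Let $A$ be the part of the support of $p$ in one group, and let $m=|A|$. Call the group *good* if its equations of kinds 3 and 4 have no nonzero solution in $\mathbb R^A$ whose entries sum to zero. Then $x=p$ on every good group, so $\mathrm{err}(p)$ is at most twice the mass of the other groups. It suffices to show that each group is good with probability at least $1-\varepsilon/2$.

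*Peeling.* We first show that, with high probability, the solution space $X\subseteq\mathbb R^A$ of the equations of kind 3 has dimension at most $2M$. We may assume $m>2M$. Call $T_c\cap A$ the *trace* of bucket $c$. Summing (10) shows that traces of size at least two occur independent Poisson numbers of times, with means given by (10) with $m$ in place of $N$.

Declare $M$ fixed classes of $A$ *known*. At step $j=1,2,\dots$, choose a known class $y_j$ that was not chosen before. Then declare known every class $z$ for which some trace consists of $z$, $y_j$ and a subset of $\{y_1,\dots,y_{j-1}\}$. The process stops after step $j$ if exactly $j$ classes are known.

The traces inspected for different unknown classes, or at different steps, are distinct. So until the process stops, the unknown classes behave as if they had independent lifetimes. Each survives $j<m$ steps with probability
$$\exp\Big(-\kappa\int_0^1\frac{(1-\theta)^{m-1-j}-(1-\theta)^{m-1}}\theta\,d\theta\Big)=\exp\Big(-\kappa\sum_{i=m-j}^{m-1}\frac1i\Big)\le\xi^\kappa,$$
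where $\xi=1-j/m$. Stopping at step $j$ requires $m\xi$ survivors. By Chernoff's bound, this has probability at most $\exp(-m\,\mathrm{kl}(\xi\|\xi^\kappa))$, where $\mathrm{kl}$ is the binary relative entropy.

The ratio $\mathrm{kl}(\xi\|\xi^\kappa)/\min\{\xi,1-\xi\}$ is continuous and positive on $(0,1)$. It tends to $\infty$ at 0 and to $\kappa-1-\ln\kappa>0$ at 1, so it is at least some $c_\kappa>0$. The probability of stopping with more than $M$ unknown classes is therefore at most
$$\sum_{j=M}^{m-M}e^{-c_\kappa\min\{j,m-j\}}\le2\sum_{i\ge M}e^{-c_\kappa i}.$$
Choose $M=M(\varepsilon,\delta)$ to make this at most $\varepsilon/4$.

In a trace of size at least two, the coefficient $a_{zc}-v_c^*$ vanishes only if $a_{zc}$ equals the weighted mean of the other targets. This has probability at most $1/\Lambda$. So all these coefficients are nonzero, except with probability at most $\kappa n(1+\ln n)/\Lambda$.

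When they are nonzero, the values of $x\in X$ on the initial $M$ classes determine its value on every known class. If at most $M$ classes remain unknown, then $\dim X\le2M$.

*The remaining dimensions.* On vectors whose entries sum to zero, an equation of kind 4 reads $\sum_yx_ya_{yc}=0$. Its targets are independent of $X$ and of the other such equations. It therefore reduces the dimension of any remaining nonzero solution space with probability at least $1-1/\Lambda$. The $2M$ equations leave only the zero solution, except with probability at most $2M/\Lambda$.

Choose $\Lambda$ so large that the last two failure probabilities total at most $\varepsilon/4$. This does not affect (11), and it makes the design $\varepsilon$-accurate. Together with Corollary 7, Proposition 8 and the Huffman construction, this gives our final result.

**Theorem 11** *Let $\mathrm{Det}_\varepsilon(\pi)$ and $\mathrm{Rand}_\varepsilon(\pi)$ be the infimal costs of deterministic and random $\varepsilon$-accurate designs. For $0<\varepsilon<1/361$ and $0<\delta<1$, there is a constant $C=C(\varepsilon,\delta)$ such that, for all $n$ and all $\pi\in\Delta^n$,*
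$$\begin{aligned}
(1-19\sqrt\varepsilon)(1-\delta)H_2(\pi)-C&\le\mathrm{Det}_\varepsilon(\pi)\le H_2(\pi)+1,\\
(1-19\sqrt\varepsilon)H(\pi)&\le\mathrm{Rand}_\varepsilon(\pi)\le(1+\delta)H(\pi)+C.
\end{aligned}$$

## 6. Conclusion

We have determined how sparse a consistent convex multiclass loss can be. Its read counts are governed exactly by Kraft's inequality, although its outputs are real numbers and it need not resemble a code. Smooth separable proper losses all come within one read of this limit, so the choice among them can be made on statistical grounds. Randomisation lowers the leading term from the entropy in bits to the entropy in nats, and no further.

These results count outputs read, and they concern conditional risks. They do not limit methods that avoid computing the outputs by exploiting the algebra of a particular hypothesis class (Vincent et al., 2015), and they say nothing about approximation error in a restricted class. The random construction establishes the optimal constant, but it relies on unread outputs staying at zero, and we make no claim about its conditioning.

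## References

Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. In *ALT*, 2009.

Busa-Fekete, R., Dembczyński, K., Golovnev, A., Jasinska, K., Kuznetsov, M., Sviridenko, M., and Xu, C. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.

Choromanska, A. and Langford, J. Logarithmic time online multiclass prediction. In *NIPS*, 2015.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

Darling, R. W. R. and Norris, J. R. Structure of large random hypergraphs. *Annals of Applied Probability*, 15, 2005.

Dawid, A. P., Lauritzen, S., and Parry, M. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40, 2012.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Hansel, G. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris*, 258, 1964.

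Lovász, L. A generalization of Kőnig's theorem. *Acta Math. Acad. Sci. Hungar.*, 21, 1970.

Luby, M. LT codes. In *FOCS*, 2002.

Mikolov, T., Sutskever, I., Chen, K., Corrado, G., and Dean, J. Distributed representations of words and phrases and their compositionality. In *NIPS*, 2013.

Morin, F. and Bengio, Y. Hierarchical probabilistic neural network language model. In *AISTATS*, 2005.

Oxley, J. *Matroid Theory*. Oxford University Press, 2nd edition, 2011.

Radhakrishnan, J. and Ta-Shma, A. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 13, 2000.

Ramaswamy, H. G. and Agarwal, S. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

Reid, M. D., Williamson, R. C., and Sun, P. The convexity and design of composite multiclass losses. In *ICML*, 2012.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

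Savage, L. J. Elicitation of personal probabilities and expectations. *JASA*, 66, 1971.

Tewari, A. and Bartlett, P. L. On the consistency of multiclass classification methods. *JMLR*, 8, 2007.

Vincent, P., de Brébisson, A., and Bouthillier, X. Efficient exact gradient update for training deep networks with very large sparse targets. In *NIPS*, 2015.

Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczyński, K. A no-regret generalization of hierarchical softmax to extreme multi-label classification. In *NeurIPS*, 2018.

Yang, L., Gilad, Y., and Alizadeh, M. Practical rateless set reconciliation. In *SIGCOMM*, 2024.
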